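\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{fact}{Fact}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\Av}{Av}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}

\title{On a Triple Logarithm Law for Stationary Sequences\\ Projected on Fixed Nested Random Directions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\tilde\theta_n$ be the uniform random unit vector in $\mathbb{R}^n$ obtained by normalizing the first $n$ terms of one i.i.d.\ Gaussian sequence. We prove that almost every realization of these directions has the following property. For every stationary ergodic sequence with $EX_1^2=1$, even one whose law depends on the directions, the projections of $(X_1,\dots,X_n)$ on $\tilde\theta_n$ are almost surely at most $(1+o(1))\sqrt{2\log n\,\log\log\log n}$ in absolute value. The bound, with its constant, is attained by a stationary ergodic Gaussian sequence that depends on the directions.
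\end{abstract}

\section{Introduction}

Let $\xi_1,\xi_2,\dots$ be i.i.d.\ standard normal variables, and put
$$\tilde\theta_n=\frac{(\xi_1,\dots,\xi_n)}{(\xi_1^2+\dots+\xi_n^2)^{1/2}}.$$
Each $\tilde\theta_n$ is uniform on $\mathbb{S}^{n-1}$. The directions are \emph{nested}: $\tilde\theta_n$ is obtained from $\tilde\theta_{n+1}$ by deleting the last coordinate and normalizing. For a real random sequence $X=(X_k)$, consider the projections
$$S_n(\tilde\theta_n)=\theta_{n,1}X_1+\dots+\theta_{n,n}X_n.$$

Vishakha \cite{V} proved Marcinkiewicz--Zygmund laws for spherical projections under a moment of order $p<2$, with no restriction on the dependence of the $X_k$. The almost sure statements there concern averages over the direction. In dimension reduction \cite{JL}, however, a projection is drawn once and then applied to many data sets. This leads to a question at the endpoint $p=2$. \emph{If typical directions are drawn once and for all, how large can the projections of a stationary sequence with finite variance be?}

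For a single stationary ergodic law, fixed in advance, the answer is $\sqrt{2EX_1^2\,\log\log n}$. This follows from Stout's theorem \cite{St} for the martingale differences $\xi_kX_k$ and Fubini's theorem. The exceptional directions then depend on the law, and we ask for one null set that serves all laws.

Statements of this universal kind belong to the theory of randomly weighted ergodic sums \cite{A,B2}. In our normalization, that is, after the weighted sum is divided by $\sqrt n$, Salem and Zygmund \cite{SZ} obtained the order $\sqrt{\log n}$ for the sequences $X_k=\cos(kt+\alpha)$. For general square-integrable stationary sequences, Cohen and Cuny \cite[Theorem 1.2]{CC} give $(\log n)^2(\log\log n)^{1/2+\eps}$. The best bound we know of is $(\log n)^{3/2}(\log\log n)^{1/2+\eps}$, proved by Ernst and Schneider \cite[Theorem 3.2]{ES} for bounded independent centered weights and all contractions of $L^2$.

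We show that, for the Gaussian weights above, the exact answer is
$$\sqrt{2EX_1^2\,\log n\,\log\log\log n}.$$
In particular, the Salem--Zygmund order fails, even for sequences with finitely many values. The extremal example explains the formula. The periodogram of the weights reaches the height $\log n$, a frequency can reach this height afresh roughly $\log\log n$ times before time $n$, and the largest of that many independent normal variables is about $\sqrt{2\log\log\log n}$.

Most of the work goes into the upper bound. Estimates made at one dyadic scale leave error probabilities that are not summable, so we prove that a sequence cannot be correlated with the weights at many scales at once. For this we approximate Fourier transforms level by level, as in \cite{HR}. We pay for all the corrections from a single convex potential, an idea due to Burstein, Iosevich and Krause \cite{BIK} and related to Chang's lemma \cite{Ch}. Our corrections act on many scales simultaneously, and are selected in a way modeled on the trees of Lacey and Thiele \cite{LT}. The square function bound (\ref{sq}) is a Gaussian version of \cite[Lemma 3.1]{ES}. The use of Gaussian sequences for the lower bound is in the spirit of Bourgain's entropy method \cite{B1}.

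Section \ref{S2} fixes the notation and recalls standard tools. The results are stated in Section \ref{S3} and proved in Section \ref{S4}. Three auxiliary facts are left to the Appendix.

\section{Notations and Facts}\label{S2}

We write $P_\xi$ for the law of the weights. When the weights are fixed, $P_X$ and $E_X$ refer to the sequence $X$. Stationary means strictly stationary, and $\mathcal I$ is the invariant $\sigma$-field. We put $\log x=\ln\max(x,e)$ and
$$a_n=\sqrt{2n\log n\log\log\log n},\qquad T(U)=\sum_{k\in U}\xi_kX_k,\qquad T_n=T((0,n]),\qquad \M(U)=\sum_{k\in U}X_k^2 .$$
The notation $A\ll B$ stands for $A\le CB$, where $C$ is absolute unless a subscript says otherwise.

Averages over finite sets are denoted by $\Av$. Let $e(t)=e^{2\pi\mathrm{i}t}$, and let $\T_N=\{0,1/N,\dots,(N-1)/N\}$, with addition modulo $1$. For $g$ on $\Z_N$ and $t\in\T_N$, put $\hat g(t)=\Av_x g(x)e(-tx)$. The norm $\|\cdot\|_2$ on $\T_N$ uses counting measure, so that $\|\hat g\|_2^2=\Av|g|^2$. Let
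$$\mathcal D_L=\{g:\Z_N\to[0,L]\ :\ \Av g=1\}.$$
For $g\in\mathcal D_L$ we have $|\hat g|\le1$ and $\|\hat g\|_2^2\le L$.

When $N=2^j$ and $i\le j$, an \emph{$i$-cell} is a set $\omega=\T_N\cap[b2^{-i},(b+1)2^{-i})$ with $b$ an integer. The $i$-cell containing $t$ is $\omega_i(t)$. We write $\omega^v$ for the set of $t\in\omega$ such that the fractional part of $2^it$ is at least $v$.

Besides Gaussian concentration for Lipschitz functions, we use three known inequalities.
\begin{itemize}
\item (Csisz\'ar \cite{Cs}.) Let $D$ denote relative entropy. If $p'$ minimizes $D(\cdot\|p)$ on a closed convex set of densities, then $D(g\|p')\le D(g\|p)$ for every $g$ in that set.
\item (Ball, Carlen and Lieb \cite{BCL}.) In $L^s$, $1<s\le2$, we have $\|\frac{x+y}2\|^2+(s-1)\|\frac{x-y}2\|^2\le\frac12(\|x\|^2+\|y\|^2)$.
\item (Rademacher--Menshov.) Let the columns of a matrix $\Xi$ be split into $b$ consecutive groups. The pointwise maximum of the absolute partial sums of $\Xi f$ along these groups has $\ell^2$ norm $\ll\log b\,\|\Xi\|\,\|f\|_{\ell^2}$.
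\end{itemize}

\section{Main Results}\label{S3}

Throughout, $(\tilde\theta_n)$ is the nested sequence defined in the Introduction. We begin with the upper bound.

\begin{theorem}\label{T1}
For $P_\xi$-almost every realization of the directions, every stationary sequence $X$ with $E_XX_1^2<\infty$ satisfies
$$\limsup_{n\to\infty}\frac{|S_n(\tilde\theta_n)|}{\sqrt{2\log n\,\log\log\log n}}\le\sqrt{E_X(X_1^2\mid\mathcal I)}\qquad P_X\text{-a.s.}$$
\end{theorem}

\begin{remark}
Stationarity cannot be weakened to identical distribution, and hence not to the mean domination of \cite{V}. Indeed, let $X_k=\zeta\operatorname{sign}\xi_k$ with a single symmetric random sign $\zeta$. Then $|S_n(\tilde\theta_n)|\sim\sqrt{2n/\pi}$.
\end{remark}

\noindent The next theorem shows that the rate and the constant are exact.

\begin{theorem}\label{T2}
For $P_\xi$-almost every realization of the directions, there is a centered stationary ergodic Gaussian sequence $X$ of variance one such that
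$$\limsup_{n\to\infty}\frac{S_n(\tilde\theta_n)}{\sqrt{2\log n\,\log\log\log n}}=1\qquad P_X\text{-a.s.}$$
\end{theorem}

\noindent Together, the two theorems imply that stronger moment assumptions do not improve the bound.

\begin{corollary}\label{C1}
For $P_\xi$-almost every realization of the directions and every $\eps>0$, there is a centered stationary ergodic sequence of variance one, taking finitely many values, for which the limit superior in Theorem \ref{T2} is at least $1-\eps$ almost surely.
\end{corollary}

\section{Proofs}\label{S4}

Theorem \ref{T1} rests on Lemma \ref{L1}, which gives the sharp constant at one scale, and Lemma \ref{L5}, which sums over the scales. Put
$$\beta_\eps(N,L)=(1+\eps)\sqrt{2\log N\log L}+C_\eps\sqrt{\log N+L\log\log N},$$
where $C_\eps$ is a sufficiently large constant.

\begin{lemma}\label{L1}
Let $(z_n)_{n\in\Z_N}$ be independent, each standard normal or identically zero, and let $Z(t)=N^{-1/2}\sum_nz_ne(-nt)$. For $L\ge1$ and $\eps,u>0$,
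$$P\Big(\sup_{g\in\mathcal D_L}\|Z\hat g\|_2>\beta_\eps(N,L)+u\Big)\le e^{-u^2/2}.$$
\end{lemma}

\begin{proof}
The supremum is a convex $1$-Lipschitz function of $z$. By Jensen's inequality and Gaussian concentration, it suffices to bound its median when all the $z_n$ are standard normal and $N$ is large in terms of $\eps$. We may assume $\eps<1/10$ and prove the bound with $1+O(\eps)$ in place of $1+\eps$.

Let $\eta_k=(1+\eps)^{-k}$, and let $k_*$ be the first index with $\eta_{k_*}\le1/N$. Choose $r_*\ge1$ with $2\sum_{r>r_*}1/r!\le\eps$. Say that $p\in\mathcal D_L$ \emph{covers} $t$ at level $k$ if $|\hat p(rt)|\ge\eps\eta_k$ for some $1\le r\le r_*$. The number of covered frequencies is $\ll_\eps L\eta_k^{-2}$.

Fix $g\in\mathcal D_L$. Start from $p=1$ and go through the levels $k=1,\dots,k_*$. At level $k$, as long as there is an uncovered $t$ with $|\hat g(t)|>\eta_k$, make the following move. Choose $\alpha$ from a fixed set of $O_\eps(1)$ phases so that $\phi(x)=2\eta_k\cos(2\pi tx+\alpha)$ satisfies $\Av g\phi\ge2(1-\eps)\eta_k^2$. Replace $p$ by the minimizer on $\mathcal D_L$ of the entropy relative to $pe^\phi/\Av(pe^\phi)$.

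The $r$th Fourier coefficient of $e^{2\eta\cos(\cdot)}$ is $\sum_{l\ge0}\eta^{2l+r}/(l!(l+r)!)\le e^{\eta^2}\eta^r/r!$ for $r\ge0$. Since $t$ is uncovered, this gives $\Av(pe^\phi)\le e^{\eta_k^2}(1+5\eps\eta_k^2)$. By Csisz\'ar's inequality, the move lowers $D(g\|p)$ by at least $(1-7\eps)\eta_k^2$. Initially $D(g\|1)\le\log L$. Hence, if $n_k$ moves are made at level $k$,
\begin{equation}\label{budget}
\sum_kn_k\eta_k^2\le(1-7\eps)^{-1}\log L.
\end{equation}
The set $\mathcal C_k$ covered at the end of level $k$ contains $\{|\hat g|>\eta_k\}$. It is determined by $k$ and the first $n_1+\dots+n_k$ moves, and each move has $\ll_\eps N\log N$ possible descriptions.

The variables $|Z(t)|^2$, $0<t<1/2$, are i.i.d.\ exponential with mean one. For these $t$ put $W(t)=(|Z(t)|^2-\log\log N)_+$, and put $W(t)=0$ for other $t$. Then $Ee^{(1-\eps)W(t)}\le\exp(1/(\eps\log N))$. Apply Markov's inequality and sum over all $k$ and all lists of moves. With probability tending to one, for all $g$ and $k$,
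$$(1-\eps)\sum_{t\in\mathcal C_k}W(t)\le(1+\eps)(1+n_1+\dots+n_k)\log N+\frac{|\mathcal C_k|}{\eps\log N},$$
and also $\max|Z|^2\le4\log N$. Moreover,
$$|\hat g|^2\le N^{-2}+\sum_{k=1}^{k_*}(\eta_{k-1}^2-\eta_k^2)1_{\mathcal C_k}.$$
Summation by parts, (\ref{budget}), and $k_*\ll_\eps\log N$ now give
$$\sum_tW|\hat g|^2\le(1+O(\eps))\log N\log L+O_\eps(\log N+L).$$
Finally, by the symmetry $t\mapsto-t$, we have $\|Z\hat g\|_2^2\le2\sum_tW|\hat g|^2+L\log\log N+8\log N$.
\end{proof}

Take $u=4\sqrt{\log N}$, enlarge $C_\eps$, and use the Borel--Cantelli lemma. Then $P_\xi$-a.s.\ the following holds for all large $N$. Let $U\subset[1,N^2]$ be an interval, and let $\mathcal E\subset\Z$ satisfy $|\mathcal E|\ge N/L$ and $\mathcal E+U\subset I$, where $I$ is an interval of $N$ integers. Then every real sequence $X$ satisfies
\begin{equation}\label{density}
\min_{x\in\mathcal E}\sum_{k\in U}\xi_kX_{x+k}\le\beta_\eps(N,L)\,\M(I)^{1/2}.
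\end{equation}
To see this, reduce modulo $N$, average against $g=N1_{\mathcal E}/|\mathcal E|$, and use the Cauchy--Schwarz inequality. The union bound involves only $N^3$ intervals $U$ and the integers $L\le N$.

\medskip
We turn to several scales. From now on $J$ is a large integer and $\ell=\log J$. Consider tuples $p=(p_i)$ of real functions on $\Z_N$, where each index $i$ comes with a partition $\mathcal P_i$ of $\Z_N$ into equal intervals. For $q\ge1$ and $s=1+1/q$, put
$$\|p\|_{(q)}^2=\sum_i\Av_{I\in\mathcal P_i}\big(\Av_I|p_i|^s\big)^{2/s}.$$
For a single function we use the trivial partition. For a real linear functional $\vartheta$, let $p[\vartheta]$ be the maximizer of $\vartheta(p)-\frac q2\|p\|_{(q)}^2$ among the tuples bounded by $L$.

\begin{lemma}\label{L2}
Let $f$ be a tuple bounded by $L$. Let $\vartheta_0=0$ and $\vartheta_l=\vartheta_{l-1}+b_l\phi_l$, where $|\phi_l(p)|\le\|p\|_{(q)}$ for all $p$, and $\phi_l(f-p[\vartheta_{l-1}])\ge b_l>0$. Then $\sum_lb_l^2\le q\|f\|_{(q)}^2$.
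\end{lemma}

\begin{proof}
Let $\Psi(\vartheta)$ be the maximum value. The Ball--Carlen--Lieb inequality makes $\frac q2\|\cdot\|_{(q)}^2$ strongly convex with modulus one. So every tuple $p$ bounded by $L$ satisfies
$$\vartheta(p)-\tfrac q2\|p\|_{(q)}^2\le\Psi(\vartheta)-\tfrac12\|p-p[\vartheta]\|_{(q)}^2.$$
It follows that $\Psi(\vartheta_l)\le\Psi(\vartheta_{l-1})+b_l\phi_l(p[\vartheta_{l-1}])+b_l^2/2$. Thus step $l$ lowers $\Psi(\vartheta)-\vartheta(f)$ by at least $b_l^2/2$. This quantity starts at $0$ and is never below $-\frac q2\|f\|_{(q)}^2$.
\end{proof}

It is convenient to organize the union bounds as codes. Reset $\eta_k=2^{-k}$ for $0\le k\le J$. A \emph{message} is a sequence $w_0,\dots,w_J$ of nonempty words in three letters, namely two digits and a separator. Its \emph{cost} is $\sum_k\eta_k^2|w_k|$. A \emph{code} is a rule, fixed in advance, which decodes an object from each initial part $(w_0,\dots,w_k)$. We say that this object is \emph{sent}, and is then \emph{known}, at level $k$. Concatenation shows that costs add, up to an absolute factor.

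\begin{lemma}\label{L3}
In \textup{(a)} and \textup{(b)}, let $\Lambda_k$ be a set known at level $k$, with $|\Lambda_k|\le M\eta_k^{-2}$ and $M\ge1$.
\begin{enumerate}
\item[\textup{(a)}] Multisets of $n_k$ elements of $\Lambda_k$ can be sent at cost $\ll1+\log(MJ)\sum_kn_k\eta_k^2$.
\item[\textup{(b)}] Let $\Lambda_k\subset\T_N$. Let $\tau>0$ and functions $m_i$ with $\sum_i|m_i(t)|^2\le1$ be known. For any tuple $f$ bounded by $L$, one can send tuples $p^{(k)}$, bounded by $L$, such that
$$\Big|\sum_im_i\big(\hat f_i-\hat p^{(k)}_i\big)\Big|\le\tau\eta_k\quad\text{on }\Lambda_k,$$
at cost $\ll1+q\|f\|_{(q)}^2\tau^{-2}\log(MJ)$. We call this sending $\sum_im_i\hat f_i$ on $\Lambda_k$ with accuracy $\tau$.
\item[\textup{(c)}] Let $Y$ be a centered complex Gaussian vector, and let $V$ be the quadratic form $V(c)=E|Y\cdot c|^2$. Fix a code whose objects are compact sets $\mathcal B_k$ of vectors. Outside an event of probability $\ll e^{-\sqrt J}$, for all $K\ge\sqrt J$, all messages of cost at most $K$, and all $c_k\in\mathcal B_k$,
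$$\sum_k|Y\cdot c_k|\ll\Big(K\sum_k\eta_k^{-2}V(c_k)\Big)^{1/2}+\sum_k\sup_{c\in\mathcal B_k}|Y\cdot(c-c_k)|.$$
\end{enumerate}
\end{lemma}

\begin{proof}
(a) List the multisets by increasing size and send the position in the list. With $y=1/(MJ)$, the position is at most $\binom{|\Lambda_k|+n_k}{n_k}\le y^{-n_k}(1+y)^{|\Lambda_k|+n_k}$. Its logarithm is at most $n_k\log(2MJ)+\eta_k^{-2}/J$.

(b) Run the process of Lemma \ref{L2} through the levels, without restarting. At level $k$, whenever the required inequality fails at some $t\in\Lambda_k$, take a step with $b=\tau\eta_k/2$ and one of the four functionals $\operatorname{Re}(\mathrm{i}^a\sum_im_i(t)\hat p_i(t))$, $0\le a\le3$. The numbers of steps satisfy $\sum_kn_k\eta_k^2\le4q\|f\|_{(q)}^2\tau^{-2}$. The current tuple depends only on the multisets of pairs $(t,a)$ used so far at each level. Send these by (a).

(c) For each initial message $w$, fix a minimizer $c(w)$ of $V$ on the decoded set. There are at most $6^n$ initial messages of total length $n$. By Fact \ref{F1}, outside an event of probability $\ll e^{-\sqrt J}$, all of them satisfy $|Y\cdot c(w)|^2\ll(n+\sqrt J)V(c(w))$. Now use $V(c(w_0,\dots,w_k))\le V(c_k)$, the bound $\sum_k\eta_k^2(|w_0|+\dots+|w_k|+\sqrt J)\ll K$, and the Cauchy--Schwarz inequality.
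\end{proof}

In the next two lemmas, $z_{i,n}$ ($1\le i\le J$, $1\le n\le2^{i-1}$) are independent variables, each standard normal or identically zero, and
$$Z_i(t)=2^{-i/2}\sum_nz_{i,n}e(-nt).$$

\begin{lemma}\label{L4}
Outside an event of probability $\ll J^4e^{-\sqrt J}$, the following holds. Let $j\le J$, $L$ and $R$ be positive integers with
\begin{equation}\label{param}
4\le R\le\ell^{13},\qquad\log L\le R,\qquad L\ell^2\le RJ.
\end{equation}
Put $N=2^j$, $A=R^{17}$, $d=\lfloor J/R^3\rfloor$ and $i_0=\max(j-d,1)$. Let $g\in\mathcal D_L$. For $i_0\le i<j$, let $f_i:\Z_N\to[0,L]$ have average at most one on each dyadic interval of length $2^i$, and assume $\sum_i\Av f_i\le A$. Then $h=Z_j\hat g$ and $F=\sum_iZ_i\hat f_i$ satisfy
$$\|h\|_2^2\ll RJ,\qquad\Big|\sum_th(t)\overline{F(t)}\Big|\ll\frac{\sqrt J}{R}\|F\|_2+\frac{AJ}{R^2}.$$
\end{lemma}

\begin{proof}
Since $L\le J^2$, it suffices to treat fixed $j,L,R$ with failure probability $\ll e^{-\sqrt J}$. Lemma \ref{L1} with $u=\sqrt J$ gives the first estimate. By Fact \ref{F1}, we may also assume that $\sum_{i\le J}|Z_i(t)|^2\le10J$ on $\T_N$.

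Let $\mathcal P_i$ be the partition into dyadic intervals of length $2^i$. As $L^{1/R}\le e$, we have
$$\|g\|_{(R)}^2\ll1,\qquad\|f\|_{(R)}^2\ll A.$$
We use $q=R$ unless stated otherwise. Put $Q=LR^2$, $\sigma^2=AR^6$ and $\rho=\ell AR^{-3}$. By (\ref{param}),
\begin{equation}\label{rho}
\rho\sum_t|h||\hat g|\le\rho\|h\|_2\sqrt L\ll AJ/R^2.
\end{equation}
We will split the frequencies into two parts. The first has a short description and is estimated using the randomness of $Z_j$. The second has small variance and is estimated using the randomness of the $Z_i$ with $i<j$.

\medskip\noindent\emph{Step 1: levels.}
Let $\psi(x)=(1-|\ln x|/\ln2)_+$, with $\psi(0)=0$. Put $G_k=\hat g\,\psi(|\hat g|/\eta_k)$ for $0\le k\le J$. Its support is $B_k=\{\eta_k/2<|\hat g|<2\eta_k\}$. We have $\sum_k\eta_k^2|B_k|\le8L$, and $\sum_kG_k=\hat g$ wherever $|\hat g|\ge2^{-J}$.

Round the real and imaginary parts of $Z_jG_k$ toward zero to multiples of $\eta_k/J$, and call the result $h_k$. Each value of $h_k$ can be written with $O(\ell)$ letters. Call an $i_0$-cell \emph{crowded} at level $k$ if it contains more than $Q$ points of $B_k$. The numbers $n'_k$ of crowded cells satisfy $\sum_kn_k'\eta_k^2\ll R^{-2}$.

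\medskip\noindent\emph{Step 2: selection.}
We run the process of Lemma \ref{L2} for $f$ through the levels $k=0,\dots,J$. Let $p$ be the current tuple at level $k$. Call $t$ \emph{predicted} if $\max_i|\hat p_i(t)|\ge J^{-2}\eta_k$. By Parseval's identity, there are at most $J^9\eta_k^{-2}$ such $t$. Let $u$ be $h_k$ restricted to the frequencies that are neither predicted nor in a crowded cell. For $t,v\in\T_N$ and any tuple $f'$, define
$$y_i^{t,v}(f')=\|u1_{\omega_i(t)}\|_2^{-1}\sum_{t'\in\omega_i(t)^v}\overline{u(t')}\,\hat f'_i(t'),$$
with $0/0=0$. Level $k$ ends as soon as
\begin{equation}\label{stop}
\sum_i|y_i^{t,v}(f)|^2\le\sigma^2\eta_k^2\qquad\text{for all }t,v.
\end{equation}

Suppose that (\ref{stop}) fails for some $t,v$. Choose a unit vector $\gamma$ from a fixed $1/2$-net of the complex sphere, of size at most $5^{2d}$, so that $\phi=\frac18\operatorname{Re}\sum_i\bar\gamma_iy_i^{t,v}$ satisfies $\phi(f)\ge\sigma\eta_k/16$. By Fact \ref{F3}(a), $|\phi(\cdot)|\le\|\cdot\|_{(R)}$. In the cell $\omega_{i_0}(t)$, the function $u$ is supported on at most $Q$ frequencies, none of them predicted. Hence $|\phi(p)|\le\sqrt{dQ}\,J^{-2}\eta_k\le\eta_k$. We may therefore take a step with $\phi$ and $b=\sigma\eta_k/32$, and then recompute $p$ and $u$.

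By Lemma \ref{L2}, the numbers $n_k$ of steps satisfy
$$\sum_kn_k\eta_k^2\ll RA/\sigma^2=R^{-5}.$$
In particular every level ends. Let $u_k$ be the function $u$ at the end of level $k$.

\medskip\noindent\emph{Step 3: the first code.}
This code may depend on the $Z_i$ with $i<j$, but not on $Z_j$. At level $k$ we send the following.
\begin{enumerate}
\item The crowded cells, and the triples $(t,v,\gamma)$ in their order. Each item takes $O(J)$ letters, so the cost is $\ll J/R^2$. Let $\Omega_k$ be the union of the crowded cells and the cells $\omega_{i_0}(t)$ used at this level. Then $|\Omega_k|\ll2^d\eta_k^{-2}$.
\item The function $\hat g$ on $\Omega_k$ with accuracy $1/4$, at cost $\ll R(d+\ell)\ll J/R^2$. Let $\Lambda_k$ be the subset of $\Omega_k$ where the approximation has modulus at least $\eta_k/4$. Then $\Lambda_k\supset B_k\cap\Omega_k$ and $|\Lambda_k|\le16L^2\eta_k^{-2}$.
\item The function $h_k$ on the cells $\omega_{i_0}(t)$ used at this level. These cells are not crowded, so this amounts to at most $Qn_k$ points of $\Lambda_k$ with their values. By Lemma \ref{L3}(a), the cost is $\ll1+Q\ell R^{-5}\ll J/R^2$.
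\end{enumerate}
From these data the functionals $\phi$ and the tuples $p$ of Step 2 can be recomputed one after another. Let $D_k$ consist of the frequencies predicted at the end of level $k$, together with the points of $\Lambda_k$ in crowded cells. Then $D_k$ is known, $|D_k|\ll J^9\eta_k^{-2}$, and $u_k=h_k1_{D_k^c}$. The rounding errors and the frequencies with $|\hat g|<2^{-J}$ have total $\ell^2$ norm $O(1)$. Therefore
\begin{equation}\label{split}
\sum_th\overline F=\Sigma_1+\Sigma_2+O(\|F\|_2),\qquad\Sigma_1=\sum_k\sum_{t\in D_k}Z_jG_k\overline F,\qquad\Sigma_2=\sum_k\sum_tu_k\overline F.
\end{equation}
We complete the code by sending, on $D_k$, the function $\hat g$ with accuracy $R^{-2}$ and the function $F/\sqrt{10J}$ with accuracy $\rho/\sqrt{10J}$. This costs $\ll R^5\ell+RAJ\ell/\rho^2\ll J/R^2$.

Conditionally on the $Z_i$ with $i<j$, apply Lemma \ref{L3}(c) to $Y=Z_j$ and $c_k=1_{D_k}G_k\overline F$. The set $\mathcal B_k$ consists of the vectors given by the same formula when $\hat g$ and $F$ are replaced by any complex functions consistent with the last two approximations. By Parseval's identity $V(c)\le\|c\|_2^2$, so $\sum_k\eta_k^{-2}V(c_k)\ll\|F\|_2^2$. The map $w\mapsto w\psi(|w|/\eta_k)$ has a bounded Lipschitz constant. Hence, for $c\in\mathcal B_k$,
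$$|c-c_k|\ll|\hat g|\big(R^{-2}|F|+\rho|\hat g|\big)1\{\eta_k/4\le|\hat g|\le4\eta_k\}.$$
Using $\|h\|_2^2\ll RJ$ and (\ref{rho}), we obtain
\begin{equation}\label{first}
|\Sigma_1|\ll R^{-1}\sqrt J\,\|F\|_2+AJ/R^2.
\end{equation}

\medskip\noindent\emph{Step 4: the second code.}
This code depends on none of the Gaussian variables. First send $\hat g$ on all of $\T_N$ with accuracy $1/4$, at cost $\ll RJ$. As before, this reveals a superset of $B_k$ with at most $16L^2\eta_k^{-2}$ points. Next send the support and the values of $u_k$, at cost $\ll L\ell\le RJ$.

Let $\mu_i$ be the least positive multiple of $1/J$ with $\mu_i\ge\Av f_i$. Since $\sum_i\mu_i\le A+1$, there are at most $(e(A+2))^J$ possible vectors $(\mu_i)$. We send this vector at level $0$, at cost $\ll RJ$.

Finally, send each $\hat f_i$ separately on the support of $u_k$, with accuracy $\tau_i=\rho\sqrt{\mu_i/(AJ)}$. Here we use $q=\ell$ and the trivial partition, for which $\|f_i\|_{(\ell)}\le\mu_i(LJ)^{1/\ell}\ll\mu_i$. The cost is
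$$\ll\sum_i\big(1+\ell^2\mu_i^2\tau_i^{-2}\big)\ll J+\ell^2A^2J/\rho^2\ll R^6J.$$

Apply Lemma \ref{L3}(c) to $Y=(Z_i(t))_{i,t}$ and $c_k=(\overline{u_k(t)}\hat f_i(t))_{i,t}$. The set $\mathcal B_k$ is obtained by letting the $\hat f_i$ vary within the accuracies sent. By independence, Fact \ref{F3}(b) and (\ref{stop}),
$$V(c_k)\ll\max_v\sum_i\sum_{i\text{-cells }\omega}\Big|\sum_{t\in\omega^v}\overline{u_k}\hat f_i\Big|^2=\max_v\sum_t|u_k(t)|^2\sum_i|y_i^{t,v}(f)|^2\le\sigma^2\eta_k^2\|u_k\|_2^2.$$
Also $\sum_k|u_k|\le|h|$ and $\sum_i|Z_i(t)|\tau_i\ll\rho$. Consequently,
$$|\Sigma_2|\ll\big(R^6J\cdot\sigma^2\cdot RJ\big)^{1/2}+\rho\sum_t|h||\hat g|\ll AJ/R^2.$$
Together with (\ref{split}) and (\ref{first}), this proves the lemma.
\end{proof}

\begin{lemma}\label{L5}
Fix $(z_{i,n})$ outside the exceptional event of Lemma \ref{L4}. Let $\mathcal S\subset\{1,\dots,J\}$, $\nu>0$ and $L_0\ge1$. For $i\in\mathcal S$, let $\mathcal G_i\subset\mathbb{R}^\Z$ be a Borel set such that
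\begin{enumerate}
\item[\textup{(a)}] every $X\in\mathcal G_i$ satisfies $2^{-i/2}\sum_nz_{i,n}X_n\ge\nu\sqrt J$ and $\M([-2^i,2^i])\le\nu^22^i$;
\item[\textup{(b)}] for every $X\in\mathbb{R}^\Z$, at most $2^i/L_0$ of the shifts $(X_{x+k})_k$, $0\le x<2^{i-1}$, lie in $\mathcal G_i$.
\end{enumerate}
Then every stationary law $P_X$ satisfies
$$\sum_{i\in\mathcal S}P_X(\mathcal G_i)\ll\frac{(\log L_0)^{20}}{L_0}+\frac{\ell^{230}}{J}+\frac{|\mathcal S|}{J\ell^{10}}.$$
\end{lemma}

\begin{proof}
By scaling, assume $\nu=1$. Let $L\le J\ell^{10}$ be a power of two, and put $R=\lceil\max(R_0,\log L,L\ell^2/J)\rceil$, where $R_0$ is a large absolute constant. Then (\ref{param}) holds. Take $A$ and $d$ as in Lemma \ref{L4}.

Fix a sequence $X$. For a dyadic interval $I\subset[0,2^J)$ of length $2^i$, $i\in\mathcal S$, let $\mathcal E_I$ be the set of $x$ in the left half of $I$ whose shift lies in $\mathcal G_i$. Call $I$ \emph{active} if $|\mathcal E_I|\ge|I|/L$. Restrict $i$ to a range of $d$ consecutive values. We claim that the active intervals then have total length at most $A2^J$.

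Suppose not. Then there is a minimal active interval $I_0$ whose active subintervals, including itself, have total length greater than $A|I_0|$. By minimality, for every active $I\subset I_0$, the proper active subintervals of $I$ have total length at most $A|I|$. For active $I\subset I_0$ of length $2^i$, put
$$g_I=\frac{|I|}{|\mathcal E_I|}1_{\mathcal E_I},\qquad H_I(y)=2^{-i/2}\sum_nz_{i,n}g_I(y-n),\qquad F_I=\sum_{\text{active }I'\subsetneq I}H_{I'}.$$
The function $H_I$ is supported in $I$, and $\sum_yX_yH_I(y)\ge\sqrt J\,|I|$ by (a). Let $B^2=\max_I\Av_IF_I^2$. Since $\M(I_0)\le|I_0|$ by (a),
\begin{equation}\label{lowerB}
(A-1)\sqrt J\le\Av_{I_0}(XF_{I_0})\le B.
\end{equation}
On the other hand,
$$\Av_IF_I^2=\sum_{\text{active }I'\subsetneq I}\frac{|I'|}{|I|}\Av_{I'}\big(H_{I'}^2+2H_{I'}F_{I'}\big).$$
Identify $I'$ with a cyclic group. Lemma \ref{L4} applies with $g=g_{I'}$ and with $f_i$ equal to the sum of the $g_{I''}$ over the active $I''\subsetneq I'$ of length $2^i$. It gives
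$$B^2\ll A\big(RJ+R^{-1}\sqrt J\,B+R^{-2}AJ\big).$$
Thus $B\ll A\sqrt J/R$, which contradicts (\ref{lowerB}) if $R_0$ is large. The claim follows.

There are $O(R^3)$ ranges of $i$. Let $\delta_i=2^{-i}|\mathcal E_{[0,2^i)}|$. Taking expectations in the claim and using stationarity, we get $\sum_iP_X(\delta_i\ge1/L)\ll R^{20}$. Also $P_X(\mathcal G_i)=2E_X\delta_i$, and $\delta_i\le1/L_0$ by (b). Summing over powers of two, we find
$$\sum_iP_X(\mathcal G_i)\ll\frac{|\mathcal S|}{J\ell^{10}}+\sum_{L_0\le L\le J\ell^{10}}\frac{(\log L)^{20}+(L\ell^2/J)^{20}}{L},$$
which is the required bound.
\end{proof}

\begin{proof}[Proof of \textup{Theorem \ref{T1}}]
We discard only countably many $P_\xi$-null sets below, and none of them depends on $X$. By the ergodic decomposition and scaling, we may therefore assume that $X$ is two-sided and ergodic with $E_XX_0^2=1$. Since $\xi_1^2+\dots+\xi_n^2\sim n$, we must show that $\limsup|T_n|/a_n\le1$.

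Given $j$, define $m$ by $2^{m-1}<j\le2^m$. For $2^j\le n\le2^{j+1}$ we have $\log n\asymp2^m$ and $\log\log\log n\sim\log m$. All estimates below are for large $m$. By the ergodic theorem, $P_X$-a.s.\ the events
$$\mathcal H_j=\{\M([-2^{j+2},2^{j+2}])\le2^{j+4}\}$$
hold for all large $j$. Fix a large integer $r_0$ and put $\eps=2^{-r_0}$.

\medskip\noindent\emph{Step 1: a geometric grid.}
Fix an integer $b\in[2^{r_0},2^{r_0+1})$ and let $n=n_j=b2^{j-r_0}$. With $i=j+2$, define
$$\mathcal G_i=\mathcal H_j\cap\big\{\M((0,(1+\eps)n])\le(1+\eps)^2n\big\}\cap\big\{T((\eps n,n])>(1+\eps)^3a_n\big\}.$$
For $L=m^{1+\eps}$ we have $(1+\eps)\sqrt n\,\beta_\eps(n,L)<(1+\eps)^3a_n$. By (\ref{density}) with $N=n$, fewer than $n/L$ of any $\eps n$ consecutive shifts of a sequence lie in $\mathcal G_i$. So condition (b) of Lemma \ref{L5} holds with $L_0\asymp_\eps m^{1+\eps}$. Condition (a) holds with $J=2^{m+1}$, $\nu=2$ and $z_{i,k}=\xi_k1\{\eps n<k\le n\}$.

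As $j$ runs through a residue class modulo $r_0$, the intervals $(\eps n_j,n_j]=(n_{j-r_0},n_j]$ are disjoint. The corresponding weights are thus independent, and the exceptional probabilities in Lemma \ref{L4} are summable in $m$. Lemma \ref{L5} gives
$$\sum_{2^{m-1}<j\le2^m}P_X(\mathcal G_{j+2})\ll_\eps\frac{(\log m)^{20}}{m^{1+\eps}}+\frac{m^{230}}{2^m}+\frac1{m^{10}},$$
which is summable in $m$. The same holds for $-X$. By the Borel--Cantelli lemma and the ergodic theorem, $|T_{n_j}-T_{n_{j-r_0}}|\le(1+\eps)^3a_{n_j}$ for all large $j$. Adding these increments yields
\begin{equation}\label{grid}
\limsup_j|T_{n_j}|/a_{n_j}\le(1+\eps)^3(1-\sqrt\eps)^{-1}\qquad P_X\text{-a.s.}
\end{equation}

\medskip\noindent\emph{Step 2: intermediate blocks.}
Let $\mathcal U_{j,r}$ be the family of the blocks $U=(u,u+2^{j-r}]$, where $u=b2^{j-r}$ and $2^r\le b<2^{r+1}$. We show that
\begin{equation}\label{blocks}
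\sum_{j\text{ large}}\ \sum_{r_0<r\le10m}\ \sum_{U\in\mathcal U_{j,r}}P_X\big(\mathcal H_j\cap\{|T(U)|>r^{-2}a_{2^j}\}\big)<\infty.
\end{equation}
We split each event according to whether
\begin{equation}\label{light}
\M([u-2|U|,u+2|U|])\le40|U|.
\end{equation}

Suppose first that (\ref{light}) holds. We may drop $\mathcal H_j$ and treat positive values of $T(U)$ only. Fix $m,r,b$, and let $j$ vary. Put $i=j-r+1$, $z_{i,n}=\xi_{u+n}$ and $J=\lceil2^{m+r}r^{-4}\rceil$, so that $J\ge2^m$ and $\ell\asymp m$. By stationarity, the event has the same probability as
$$\mathcal G_i=\Big\{\sum_nz_{i,n}X_n>r^{-2}a_{2^j},\ \M([-2^i,2^i])\le20\cdot2^i\Big\}.$$
Since $2^{-i}r^{-4}a_{2^j}^2\gg J\log m$, condition (a) holds with $\nu^2=20$. For $L_0=\min(m^24^r,J/m)$,
$$\beta_1(2^i,L_0)^2\ll2^mr\log m+J\le\big(r^52^{-r}+1/\log m\big)J\log m.$$
So (\ref{density}) gives condition (b), provided $r_0$ exceeds an absolute constant. There are at most $2^{10m+1}$ pairs $(r,b)$, so the exceptional probabilities in Lemma \ref{L4} are again summable. By Lemma \ref{L5}, the contribution of a given $m$ to (\ref{blocks}) is
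$$\ll\sum_{r_0<r\le10m}2^r\Big(\frac{(r\log m)^{20}}{m^24^r}+\frac{m^{230}}J+\frac{2^m}{Jm^{10}}\Big)\ll\frac{(\log m)^{20}}{m^2}+\frac{m^{235}}{2^m}+\frac1{m^5}.$$
This is summable in $m$.

For the remaining case, put $N=2^{j+2}$ and call an interval $I$ \emph{heavy} if $\M(I)>8|I|$. Let
$$W_{j,r}=1\{\M([0,N))\le4N\}\cdot\frac1N\sum_{I\text{ heavy}}\M(I),$$
where $I$ runs over the dyadic subintervals of $[0,N)$ of length $2^{j-r}$. By concavity and stationarity, the numbers $\kappa_i=E_X\min(2^{-i}\M([0,2^i)),4)$ are nondecreasing in $i$. On the event $\M([0,N))\le4N$,
$$\min\Big(\frac{\M([0,N))}N,4\Big)-\Av_I\min\Big(\frac{\M(I)}{|I|},4\Big)=\Av_I\Big(\frac{\M(I)}{|I|}-4\Big)_+\ge\frac{W_{j,r}}2,$$
where the averages are over all these dyadic intervals. The left side is always nonnegative. Hence
\begin{equation}\label{heavy}
\sum_{j\ge r}E_XW_{j,r}\le2\sum_{j\ge r}(\kappa_{j+2}-\kappa_{j-r})\le8(r+2).
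\end{equation}
By Fact \ref{F1}, $P_\xi$-a.s., for all large $j$, all $r\le j$ and all $t\in\T_N$,
\begin{equation}\label{sq}
\sum_{U\in\mathcal U_{j,r}}\Big|\sum_{k\in U}\xi_ke(kt)\Big|^2\ll2^{j-r}(2^r+j).
\end{equation}

We compute the probabilities by averaging over the shifts $0\le x<2^j$. If one of these shifts lies in $\mathcal H_j$, then $\M([0,N))\le4N$. Let $I$ be the dyadic interval of length $2^{j-r}$ containing $y=x+u$, and let $5I\subset[0,N)$ be its union with two neighbors on each side. If (\ref{light}) fails for the shift $x$, then $\M(5I)>40|I|$. The sum of $\M(5I)$ over such $I$ is at most $25NW_{j,r}$. By (\ref{sq}) and Parseval's identity,
$$\sum_{U\in\mathcal U_{j,r}}\sum_{y\in I}\Big|\sum_{n=1}^{|U|}\xi_{u+n}X_{y+n}\Big|^2\ll2^{j-r}(2^r+j)\M(5I).$$
Chebyshev's inequality and $a_{2^j}^2\gg j2^j$ now bound the contribution of $(j,r)$ by
$$\ll r^4(j^{-1}+2^{-r})E_XW_{j,r}\ll r^42^{-r/10}E_XW_{j,r}.$$
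By (\ref{heavy}) this is summable over $j$ and $r$, which proves (\ref{blocks}).

\medskip\noindent\emph{Step 3: inside the smallest blocks.}
Keep $N=2^{j+2}$. We show that
\begin{equation}\label{fine}
\sum_{j\text{ large}}P_X\Big(\mathcal H_j\cap\Big\{\max_{U\in\mathcal U_{j,10m}}\max_{n\in U}|T_n-T_u|>6\sqrt{Nj}\Big\}\Big)<\infty.
\end{equation}
Again we average over the shifts $0\le x<2^j$, and may assume $\M([0,N))\le4N$. Let $\Xi$ be the circulant matrix of Fact \ref{F2}. Partition $[0,N)$ into dyadic intervals $I$ of length $2^{j-10m}\le Nj^{-10}$. If the shift $x$ lies in the event of (\ref{fine}), then $|\sum_y\Xi(x,y)X_y|>2\sqrt{Nj}$ for the sum over some initial segment of some $I$.

Cut each heavy $I$ greedily into $O(j^7)$ consecutive pieces $I'$, each of which is a single point or satisfies $\M(I')\le Nj^{-7}$. An interval $I$ that is not heavy satisfies this bound already, and we leave it as one piece.

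For a piece with $\M(I')\le Nj^{-7}$, let $\mathcal E$ be the set of $x$ for which some initial sum over $I'$ exceeds $\sqrt{Nj}$ in modulus. By Fact \ref{F2} and the Rademacher--Menshov inequality,
$$|\mathcal E|Nj\ll j^2\big(Nj^{-10}+|\mathcal E|j^5\big)\M(I').$$
The second term on the right is $O(|\mathcal E|N)$ and can be absorbed. So $|\mathcal E|\ll j^{-9}\M(I')$, and all these pieces together account for $\ll Nj^{-9}$ shifts.

For a heavy $I$, the same two results bound the squared $\ell^2$ norm of the maximal partial sum along whole pieces by $O((\log j)^2N\M(I))$. This maximum thus exceeds $\sqrt{Nj}$ for $\ll(\log j)^2j^{-1}\M(I)$ shifts. The $j$th term of (\ref{fine}) is therefore
$$\ll j^{-9}+m^22^{-m}E_XW_{j,10m},$$
and (\ref{heavy}) proves (\ref{fine}).

\medskip
To conclude, let $2^j\le n<2^{j+1}$. By the binary expansion of $n$, the interval $(0,n]$ is the union of an interval $(0,n_j]$ from Step 1, at most one block of $\mathcal U_{j,r}$ for each $r_0<r\le10m$, and an initial segment of a block of $\mathcal U_{j,10m}$. Note that $\sqrt{Nj}=o(a_{2^j})$. Hence (\ref{grid}), (\ref{blocks}), (\ref{fine}) and the Borel--Cantelli lemma give
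$$\limsup_n|T_n|/a_n\le(1+\eps)^3(1-\sqrt\eps)^{-1}+1/r_0\qquad P_X\text{-a.s.}$$
It remains to let $r_0\to\infty$.
\end{proof}

\begin{proof}[Proof of \textup{Theorem \ref{T2}}]
For large $m$, put
$$n_m=2^{m!},\qquad\rho_m^2=(1-4/m)\log n_m,\qquad Y_m(t)=n_m^{-1/2}\sum_{k\le n_m}\xi_ke(kt),\qquad\Gamma_m=\T_{n_m}\cap(0,1/2).$$
The variables $Y_m(t)$, $t\in\Gamma_m$, are independent with density $\pi^{-1}e^{-|w|^2}$. For either sign $s$, and $m$ large,
$$P_\xi(|Y_m(t)-s\rho_m|\le1)\ge e^{-(\rho_m+1)^2}\ge n_m^{-1+3/m}.$$
For $t'\in\Gamma_{m-1}$, the interval $(t',t'+n_{m-1}^{-2}]$ contains $n_m^{1-2/m}$ points of $\Gamma_m$. The probability that, for some $t'$ and $s$, none of these points satisfies $|Y_m(t)-s\rho_m|\le1$ is at most $2n_{m-1}e^{-n_{m-1}}$. This is summable. Also, $\sup_t|Y_m'(t)|\ll n_m^{3/2}$ for all large $m$, almost surely.

Fix such a realization and a large $m_0$. Given signs $s=(s_m)_{m\ge m_0}$, start from a fixed point of $\Gamma_{m_0-1}$. Choose successively the least $t_m\in\Gamma_m\cap(t_{m-1},t_{m-1}+n_{m-1}^{-2}]$ with $|Y_m(t_m)-s_m\rho_m|\le1$. The limit $t(s)\in(0,1/2)$ is within $2n_m^{-2}$ of $t_m$. Therefore
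\begin{equation}\label{signs}
|Y_m(\pm t(s))-s_m\rho_m|\le2\qquad\text{for all }m\ge m_0.
\end{equation}
The map $s\mapsto t(s)$ is continuous, and it is injective by (\ref{signs}).

Let $\mu$ be the law of $\pm t(s)$ when all the signs are independent and symmetric. Let $X$ be the centered stationary Gaussian sequence with spectral measure $\mu$. Its variance is one. Since $\mu$ has no atoms, $X$ is ergodic \cite{Ma}.

The signs $s_m$ are real, even, orthonormal functions in $L^2(\mu)$. Under the spectral isometry $X_k\leftrightarrow e(kt)$, they correspond to i.i.d.\ standard normal variables $\zeta_m$. By (\ref{signs}),
$$n_m^{-1/2}T_{n_m}=\rho_m\zeta_m+\zeta_m',$$
where $\zeta_m'$ is centered normal with variance at most $4$. Almost surely, $\zeta_m'=O(\sqrt{\log m})$ and $\limsup\zeta_m/\sqrt{2\log m}=1$. Since $\rho_m^2\sim\log n_m$ and $\log m\sim\log\log\log n_m$, we get $\limsup T_n/a_n\ge1$. Theorem \ref{T1} gives the reverse inequality.
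\end{proof}

\begin{proof}[Proof of \textup{Corollary \ref{C1}}]
Take $X$ from Theorem \ref{T2}. Choose an odd simple function $\varphi$ with $E_X\varphi(X_1)^2=1$ and $E_X(X_1-\varphi(X_1))^2\le\eps^2$. Theorem \ref{T1}, applied to $X_k-\varphi(X_k)$, shows that $(\varphi(X_k))$ has the required property.
\end{proof}

\section{Appendix}

\begin{fact}\label{F1}
Let $Y_1,\dots,Y_b$ be independent complex variables, each with centered jointly normal real and imaginary parts, and with $E|Y_l|^2\le1$. Then $P(\sum_l|Y_l|^2>2b+4u)\le e^{-u}$ for $u>0$.
\end{fact}

\begin{proof}
Diagonalizing the covariance gives $Ee^{|Y_l|^2/4}\le\sqrt2\le e^{1/2}$. Apply Markov's inequality.
\end{proof}

\begin{fact}\label{F2}
Let $\Xi(x,y)=\xi_{y-x}$ for $x,y\in\Z_N$, with the index taken in $\{1,\dots,N\}$. Almost surely, for all large $N$, all intervals $I$ and all sets $\mathcal E$, the submatrices of $\Xi$ satisfy
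$$\|\Xi_{\mathcal E\times I}\|^2\ll|I|+|\mathcal E|(\log N)^5,\qquad\text{and}\qquad\|\Xi_{\Z_N\times I}\|^2\ll N\ \text{ if }|I|\le N(\log N)^{-5}.$$
\end{fact}

\begin{proof}
We use the following case of the restricted isometry theorem of Krahmer, Mendelson and Rauhut \cite[Theorem 4.1]{KMR}. Fix $M\ge Cs(\log N)^4$ rows of a Gaussian circulant matrix. With probability at least $1-N^{-4}$, every submatrix formed by these rows and $s$ columns has squared norm at most $2M$.

For the first bound, apply this to the transpose of $\Xi$, with $s=|\mathcal E|$ and an interval of $M=\max(|I|,\lceil Cs(\log N)^4\rceil)$ rows. By cyclic symmetry, the position of the interval is irrelevant. If $M>N$, use instead $\|\Xi\|^2\ll N\log N$, which follows from Fact \ref{F1}. For the second bound, apply the theorem to $\Xi$ with $M=N$. The failure probabilities are summable over $s,M\le N$ and $N$.
\end{proof}

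\begin{fact}\label{F3}
Let $N=2^j$, and for $i\le j$ let $\mathcal P_i$ be the partition of $\Z_N$ into dyadic intervals of length $2^i$.
\begin{enumerate}
\item[\textup{(a)}] If $u$ is supported in one $i$-cell, then $|\sum_t\bar u\hat p|^2\le64\|u\|_2^2\Av_{I\in\mathcal P_i}(\Av_I|p|)^2$ for every function $p$.
\item[\textup{(b)}] For any functions $c_i$ on $\T_N$,
$$\sum_i2^{-i}\sum_{n=1}^{2^i}\Big|\sum_tc_i(t)e(-nt)\Big|^2\le64\max_{v\in\T_N}\sum_i\sum_{i\text{-cells }\omega}\Big|\sum_{t\in\omega^v}c_i(t)\Big|^2.$$
\end{enumerate}
\end{fact}

\begin{proof}
(a) Let $t_0$ be the left end of the cell, and put $\chi(x)=\sum_tu(t)e((t-t_0)x)$. On each $I\in\mathcal P_i$,
$$\max_I|\chi|\le\Av_I|\chi|+2^i\Av_I|\chi(\cdot+1)-\chi|.$$
Parseval's identity gives $\Av_{I\in\mathcal P_i}\max_I|\chi|^2\le(1+2\pi)^2\|u\|_2^2$. Now use $|\sum_t\bar u\hat p|\le\Av|p\chi|$ and the Cauchy--Schwarz inequality.

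(b) Write $t=(b+s)2^{-i}$ with $b$ an integer and $0\le s<1$, and let $\alpha=n2^{-i}\le1$. Then
$$e(-nt)=e(-nb2^{-i})\Big(1-2\pi\mathrm{i}\alpha\int_0^1e(-\alpha v)1\{s\ge v\}\,dv\Big).$$
Apply Minkowski's inequality in the variables $(i,n)$, and then Parseval's identity on $\Z_{2^i}$. Since $s\in\T_N$, it is enough to take the maximum over $v\in\T_N$.
\end{proof}

\end{document}
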